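\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{\mathsf{Ent}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Optimal control of transition paths and its diffusion limit]{Optimal control of transition paths for Markov jump processes: unbounded rates and the diffusion limit on periodic Voronoi tessellations}
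\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gao, Liu and Tse showed that the Doob transform by the committor function is the entropically optimal way to steer a Markov jump process into a set $B$ before a set $A$. They assumed bounded rates, recurrence, uniqueness for the committor equation and an exponential moment of the hitting time. We remove these four assumptions, requiring only a finite total jump rate at each state, and compute the excess cost of every control.

We then answer their question on the diffusion limit, for diffusions with smooth drift and constant isotropic noise on the flat torus. We treat consistent two-point finite volume chains on Voronoi tessellations, without shape regularity or detailed balance. Away from $A\cup B$, the value function, the optimal control and the optimal path law converge wherever the committor is positive. The value and the path law also converge for transitions that leave $A$ in equilibrium. Here $A$ and $B$ may be any disjoint nonpolar compact sets, thickened by three mesh widths. For smooth $A$ with positive committor outside it, optimal paths from single sites tending to $\partial A$ converge if their cost is $o(1/r)$, where $r$ is the accuracy with which $A$ is resolved. This order is sharp.
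\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A molecule that changes its conformation, or a reaction network that switches between two stable regimes, spends nearly all of its time waiting. The object of interest is the short passage from one region $A$ to another region $B$, and direct simulation seldom shows it. Transition path theory \cite{EV,MSV,LN} describes these passages through the \emph{committor function}, the probability of reaching $B$ before $A$. Optimal control gives a way to produce them: one pays for altering the dynamics, forbids a return to $A$, and looks for the cheapest alteration.

For Markov jump processes this problem was solved by Gao, Liu and Tse \cite[Theorem~1.2]{GLT}. They identify the optimal path measure, its jump rates and the value function in terms of the committor. In \cite[Section~5]{GLT} they ask whether, and in what sense, the value function and the transition paths converge when the jump process is a Voronoi discretization of a diffusion and the mesh is refined. We extend their theorem to all jump processes with finite rates, and we answer the question on the flat torus, including for paths that start where the limiting control is singular.

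\subsubsection*{From the known formula to the main results}

Let $\varGamma$ be a Polish space and $A,B\subset\varGamma$ disjoint Borel sets. A \emph{transition rate} is a Borel kernel $L(x,\ud y)$ with
\[
L(x,\{x\})=0,\qquad \ell(x)\coloneqq L(x,\varGamma)<\infty\qquad\text{for all }x\in\varGamma .
\]
We stop the process at the hitting time $\tau$ of $A\cup B$, so that its rate is $L^\circ(x,\ud y)\coloneqq\one_{(A\cup B)^c}(x)L(x,\ud y)$. Write $\sfR^x$ for its law from $x$ and $\zeta$ for its explosion time. Let $G$ be the event that it is stopped in $B$ after finitely many jumps, and let $h(x)\coloneqq\sfR^x(G)$. The terminal cost $f$ is $0$ on $G$ and $+\infty$ otherwise.

A \emph{controlled pair} $(\sfQ,v)$ consists of a predictable field $v\ge0$ and a solution $\sfQ$ of the martingale problem with rate $vL^\circ$ (Section~\ref{sec:jump}). The field may be unbounded and may depend on the past. With $\phi(s)=s\log s-s+1$, the cost and the value function are
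\begin{equation}\label{eq:OC}
\sJ(\sfQ,v)\coloneqq\sfE_\sfQ\biggl[f+\int_0^\zeta\!\!\int_\varGamma\phi(v_t(y))\,L^\circ(X_{t^-},\ud y)\,\ud t\biggr],\qquad
\gamma(\mu)\coloneqq\inf_{\sfQ_0=\mu}\sJ(\sfQ,v).\tag{\sf OC}
\end{equation}

The theorem of \cite{GLT} leaves three matters open.
\begin{enumerate}[(i)]
\item It assumes that $\sup\ell<\infty$, that the process is positive recurrent, that the committor equation has a unique solution, and that $\int\sfE_{\sfR^x}[e^\tau]\,\mu(\ud x)<\infty$. The first condition excludes mass-action kinetics with unbounded populations. The last one fails for a single intermediate state with $\ell\le1$.
\item Its initial law is supported off $A$, whereas the paths of transition path theory come out of $A$.
\item It concerns one fixed jump process. In a diffusion limit, the paths coming out of $A$ are conditioned on an event whose probability typically tends to zero. Convergence of the uncontrolled processes therefore does not by itself give convergence of the controlled ones.
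\end{enumerate}
Our first result deals with (i) and (ii).

\begin{theorem}\label{thm:A}
Let $L$ be any transition rate and $A,B$ any disjoint Borel sets. Then $h$ is the smallest nonnegative solution of the committor equation \eqref{eq:BVP}, and the following hold.
\begin{enumerate}[(i)]
\item For every initial law $\mu$, $\;\gamma(\mu)=-\int\log h\,\ud\mu\in[0,\infty]$.
\item Suppose that $h>0$ $\mu$-almost everywhere. Then
\[
\sfP^\mu\coloneqq\int_\varGamma\frac{\one_G}{h(x)}\,\sfR^x\,\mu(\ud x)
\]
is the unique solution of the martingale problem with initial law $\mu$ and rate
\[
L_{AB}(x,\ud y)\coloneqq\one_{\{h(x)>0\}}\frac{h(y)}{h(x)}\,L^\circ(x,\ud y).
\]
It reaches $B$ after finitely many jumps. Every controlled pair with $\sfQ_0=\mu$ satisfies
\begin{equation}\label{eq:excess}
\sJ(\sfQ,v)=\gamma(\mu)+\Ent(\sfQ\,|\,\sfP^\mu).
\end{equation}
In particular, $\sfP^\mu$ is the unique optimal law whenever $\gamma(\mu)<\infty$.
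\item Let $m$ be a finite measure with $\kappa\coloneqq\int h\,\ud m>0$, and let $\sfP^*\coloneqq\sfP^{hm/\kappa}$. Every controlled pair satisfies
\begin{equation}\label{eq:free}
\int\log\frac{\ud\sfQ_0}{\ud m}\,\ud\sfQ_0+\sJ(\sfQ,v)=-\log\kappa+\Ent(\sfQ\,|\,\sfP^*),
\end{equation}
where the first term is $+\infty$ unless $\sfQ_0\ll m$.
\end{enumerate}
\end{theorem}

If the unstopped process is nonexplosive with invariant law $\pi$, we apply (iii) to the \emph{exit flux}
\begin{equation}\label{eq:flux}
m(\ud y)\coloneqq\one_{A^c}(y)\int_A\pi(\ud x)L(x,\ud y),
\end{equation}
provided it is finite. We call the minimization of \eqref{eq:free} the \emph{problem from $A$}. Its minimizer $\sfP^*$ is the law of the reactive trajectories, and $\kappa$ is the transition rate from $A$ to $B$ (Lemma~\ref{lem:palm}).

We turn to the diffusion limit. Let $b$ be a smooth vector field on $\bT^d=\bR^d/\mathbb Z^d$, $d\ge1$, not necessarily a gradient. Let $X$ be the diffusion with generator $\sL=\Delta+b\cdot\nabla$, and let $\pi$ be its invariant law. For $\e$ in a sequence tending to $0$, let $\varGamma_\e\subset\bT^d$ be a finite set of \emph{sites} such that every point is within distance $\e$ of a site. Nothing else is assumed about the sites. Let $K_x$ be the Voronoi cell of $x$. If $K_x$ and $K_y$ share a facet, of area $s_{xy}$, the chain $X^\e$ jumps from $x$ to $y$ at rate
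\[
L_\e(x,y)\coloneqq\frac{s_{xy}}{|K_x|\,|x-y|}\,(1+\theta_{xy}).
\]
We assume that, uniformly over neighbouring sites as $\e\to0$,
\begin{equation}\label{eq:C}
|\theta_{xy}|\le C_0|x-y|,\qquad \theta_{xy}-\theta_{yx}=b(x)\cdot(y-x)+o(1)\,|x-y|.\tag{\sf C}
\end{equation}
For $b=\nabla\log p$ this covers the choice $1+\theta_{xy}=(p(x)+p(y))/(2p(x))$ of \cite{GLLL}. For general $b$ it covers the upwind choice $\theta_{xy}=(b(x)\cdot(y-x))^+$.

Let $\e\le r_\e\to0$. We say that sets $D_\e\subset\varGamma_\e$ \emph{discretize} a compact set $D$ \emph{with accuracy $r_\e$} if $\dist(\cdot,D)\le r_\e$ on $D_\e$ and one of the following holds:
\begin{enumerate}
\item[(D1)] $D_\e$ contains every site with $\dist(x,D)\le3\e$;
\item[(D2)] $D$ is the closure of a smooth open set, and $D_\e$ contains every site with $\dist(x,D^c)>r_\e$.
\end{enumerate}
Every compact set can be discretized by (D1). We call $D$ \emph{nonpolar} if the stationary diffusion hits it with positive probability.

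For disjoint nonpolar compact sets $A,B$, let $h(x)$ be the probability that the diffusion from $x$ hits $B$ before $A$. Put $O\coloneqq\{x\notin A\cup B:h(x)>0\}$. For $x\in O$, let $\sfP^x$ be the law of the path up to its arrival in $B$, conditioned on that event. This is the diffusion with drift $b+2\nabla\log h$. A \emph{reactive interval} is an interval $[g,g']$ with $X_g\in A$, $X_{g'}\in B$ and $X_t\notin A\cup B$ for $g<t<g'$. The transition rate $\kappa$ and the probability law $\sfP^*$ of the reactive trajectories are defined by
\begin{equation}\label{eq:palm}
\kappa\,\sfP^*(F)=\bE^\pi\sum_{[g,g']\text{ reactive},\ 1<g\le2}F\bigl((X_{g+t})_{0\le t\le g'-g}\bigr),
\end{equation}
where $\sfP(F)$ stands for $\int F\,\ud\sfP$. The objects of Theorem~\ref{thm:A} for $(L_\e,A_\e,B_\e)$ carry a subscript $\e$. The symbol $\Rightarrow$ denotes weak convergence of paths together with their durations (Section~\ref{sec:voronoi}).

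\begin{theorem}\label{thm:B}
Assume \eqref{eq:C}. Let $A,B\subset\bT^d$ be disjoint nonpolar compact sets, discretized by $A_\e,B_\e$.
\begin{enumerate}[(i)]
\item Let $V\subset O$ be compact, and let the laws $\mu_\e$ on $V\cap\varGamma_\e$ converge weakly to $\mu$. Then
\[
\gamma_\e(\mu_\e)\to-\int\log h\,\ud\mu,\qquad \sfP_\e^{\mu_\e}\Rightarrow\int\sfP^x\,\mu(\ud x).
\]
The optimal controls $v_\e(x,y)=h_\e(y)/h_\e(x)$ satisfy
\begin{equation}\label{eq:controls}
\sum_{x\in V\cap\varGamma_\e}|K_x|\sum_yL_\e(x,y)\,\bigl|v_\e(x,y)-1-\nabla\log h(x)\cdot(y-x)\bigr|^2\to0 .
\end{equation}
\item We have $0<\kappa<\infty$, and the value and the minimizer of the problem from $A_\e$ converge:
\[
-\log\kappa_\e\to-\log\kappa,\qquad \sfP^*_\e\Rightarrow\sfP^* .
\]
\end{enumerate}
\end{theorem}

Part (ii) averages over the starting site. For a single starting site near $\partial A$, the size of the value function gives a sharp criterion.

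\begin{theorem}\label{thm:C}
In the setting of Theorem~\ref{thm:B}, suppose that $A_\e$ satisfies {\rm(D2)} with accuracy $r_\e$ and that $h>0$ on $A^c$. Let $x\in\partial A$. Then $\sfP^y$ has a weak limit $\sfP^x$ as $y\to x$ in $A^c$. For any sites $x_\e\to x$,
\begin{equation}\label{eq:threshold}
-\log h_\e(x_\e)=o(1/r_\e)\qquad\text{implies}\qquad\sfP_\e^{x_\e}\Rightarrow\sfP^x .
\end{equation}
The hypothesis of \eqref{eq:threshold} holds whenever $\dist(x_\e,A)\ge Mr_\e$, for a constant $M$ independent of $\e$. It cannot be replaced by $-\log h_\e(x_\e)\le c/r_\e$ for any $c>0$, even for simple random walk on the square lattice.
\end{theorem}

By \eqref{eq:excess}, \eqref{eq:free} and Pinsker's inequality, each of these path limits is shared by every sequence of controls whose cost exceeds the optimal one by $o(1)$.

\subsubsection*{Comparison to other work}

The logarithmic transform for exit problems of jump processes goes back to Sheu \cite{Sheu}; see \cite{Tod} for discrete time. The ingredients of Theorem~\ref{thm:A} are classical. They are Jacod's description of compensators \cite{Jac}, the entropy formula of Girsanov theory \cite{Leo}, and Csisz\'ar's identity for entropy projections \cite{Cs}. The point that lets us drop the hypotheses of \cite{GLT} is that the optimal control leaves the total jump rate unchanged, so one can argue jump by jump without truncation. Reactive trajectories of finite chains are described in \cite{MSV,CV}. For diffusions, the control problem is studied in \cite{GLLL,YSBC} and more recently in \cite{HJSSW,Du}. The process started on a smooth boundary is the transition path process of Lu and Nolen \cite{LN}.

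Three earlier results on discretization are closest to ours. Hraivoronska and Tse \cite{HT} obtain the diffusion limit of the forward equation for reversible walks on tessellations, under geometric assumptions. Cvetkovi\'c, Conrad and Lie \cite{CCL} approximate the committor and the reactive current by observing the diffusion itself on Voronoi cells. Bou-Rabee and Gwynne \cite{BG} prove that driftless walks on orthogonal tilings converge modulo time change, and that their harmonic functions converge uniformly on Lipschitz domains, under a mild condition on small tiles when $d\ge3$. These works do not give limits of the controlled paths leaving $A$. Those limits, in Theorems~\ref{thm:B}(ii) and~\ref{thm:C}, are our main contribution.

Our $L^2$ estimates follow Eymard, Gallou\"et and Herbin \cite{EGH}. To pass to uniform bounds we slide paraboloids, as in the Alexandrov--Bakelman--Pucci method (see \cite{Sav}). Discrete subdifferentials were compared with discrete Laplacians in \cite{Ham,PG}, in order to prove isoperimetric inequalities. Theorem~\ref{thm:C} is a relative of the limit theorems for conditioned walks with independent increments \cite{CC,DW}. As in \cite{DW}, we first show that the walk quickly moves away from the boundary.

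\subsubsection*{Outline}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:control} identifies the running cost with a relative entropy and proves Theorem~\ref{thm:A}. Section~\ref{sec:limit} proves Theorems~\ref{thm:B} and~\ref{thm:C}. Section~\ref{sec:concl} discusses what remains open. Two estimates for Voronoi chains are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

We describe the controlled jump processes, the committor function and the Voronoi chains in turn.

\subsection{Jump processes and the martingale problem}\label{sec:jump}

A path is a sequence $Y_0,(S_1,Y_1),(S_2,Y_2),\dots$ of states $Y_n\in\varGamma$ and holding times $S_n\in(0,\infty]$. If $S_n=\infty$, then $Y_n$ and all later states are a dummy symbol, and all later holding times are infinite. Put $T_n=S_1+\dots+S_n$, $\zeta=\lim T_n$, and $X_t=Y_n$ on $[T_n,T_{n+1})$. Let $H_n$ be the history up to $(S_n,Y_n)$. Under $\sfR^x$, given $H_n$ with $T_n<\infty$, the pair $(S_{n+1},Y_{n+1})$ has law
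\[
e^{-\ell(Y_n)s}L^\circ(Y_n,\ud y)\,\ud s,
\]
unless $L^\circ(Y_n,\cdot)=0$, in which case $S_{n+1}=\infty$. We write $\sfR^\mu=\int\sfR^x\mu(\ud x)$.

A field $v_t(y)\in[0,\infty)$ is \emph{predictable} if, for $T_n<t\le T_{n+1}$, it is a Borel function of $(H_n,t,y)$. A law $\sfQ$ \emph{solves the martingale problem with rate $vL^\circ$} if the jump measure $\sum_{n\ge1}\one_{\{T_n<\infty\}}\delta_{(T_n,Y_n)}$ has compensator $\one_{\{t<\zeta\}}v_t(y)L^\circ(X_{t^-},\ud y)\,\ud t$. By Jacod's formula for the compensator \cite[Section~3]{Jac}, this means that for every $n$, almost surely on $\{T_n<\infty\}$,
\begin{equation}\label{eq:hazard}
\sfQ(S_{n+1}\in\ud s,\,Y_{n+1}\in\ud y\,|\,H_n)=\sfQ(S_{n+1}\ge s\,|\,H_n)\,v_{T_n+s}(y)\,L^\circ(Y_n,\ud y)\,\ud s
\end{equation}
on $(0,\infty)\times\varGamma$. If the controlled total rate is bounded, compensated sums of bounded test functions are true martingales, as required in \cite[Definition~2.1]{GLT}.

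We use two standard properties of the relative entropy $\Ent(\sfQ\,|\,\sfR)=\sfE_\sfQ\log(\ud\sfQ/\ud\sfR)$, which is $+\infty$ unless $\sfQ\ll\sfR$. They are the chain rule and continuity along increasing $\sigma$-fields.

\subsection{The committor function}

The committor equation is
\begin{equation}\label{eq:BVP}
\int_\varGamma u(y)\,L(x,\ud y)=\ell(x)u(x)\quad\text{for }x\notin A\cup B,\qquad u=\one_B\quad\text{on }A\cup B.\tag{\sf BVP}
\end{equation}

\begin{lemma}\label{lem:minimal}
The function $h$ is the smallest nonnegative Borel solution of \eqref{eq:BVP}.
\end{lemma}

\begin{proof}
Let $h_n(x)$ be the probability of being stopped in $B$ after at most $n$ jumps. Then $h_0=\one_B$. If $x\notin A\cup B$ and $\ell(x)>0$, then $h_{n+1}(x)=\ell(x)^{-1}\int h_n(y)L(x,\ud y)$. At all other states $h_n=\one_B$. Since $h_n\uparrow h$, the function $h$ solves \eqref{eq:BVP}. By induction, every nonnegative solution dominates every $h_n$.
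\end{proof}

\subsection{Voronoi chains}\label{sec:voronoi}

We always take $\e$ so small that $\e<1/8$ and $|\theta_{xy}|\le1/2$. The chain $X^\e$ is then irreducible. Let $\sL_\e$ be its generator and $\pi_\e$ its invariant law. The symbols $\bP_\e,\bE_\e$ and $\bP,\bE$ refer to the unstopped chain and the unstopped diffusion, and $\tau_D$ is the first time $t\ge0$ at which the process is in $D$. Constants $C$ do not depend on $\e$.

Each cell $K_x$ is a convex polytope within distance $\e$ of $x$, so neighbours satisfy $|x-y|\le2\e$. The facet between $x$ and $y$ has outer normal $n_{xy}=(y-x)/|y-x|$, and its hyperplane is at distance $|x-y|/2$ from $x$. The divergence theorem gives
\begin{equation}\label{eq:V}
\sum_ys_{xy}n_{xy}=0,\qquad\sum_ys_{xy}|x-y|=2d\,|K_x| .
\end{equation}
A function on $\varGamma_\e$ is identified with the function on $\bT^d$ that is constant on cells, and $\|\cdot\|$ is the $L^2$ norm. Put
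\[
a_{xy}=\frac{s_{xy}}{|x-y|},\qquad\langle u,w\rangle=\sum_x|K_x|u(x)w(x),\qquad\sE_\e(u)=\sum_{\{x,y\}}a_{xy}(u(y)-u(x))^2,
\]
where the last sum is over unordered pairs of neighbours. Grouping terms by pairs gives
\begin{equation}\label{eq:parts}
\langle\varphi,\sL_\e u\rangle=\sum_{\{x,y\}}a_{xy}\,(u(y)-u(x))\,\bigl[(1+\theta_{xy})\varphi(x)-(1+\theta_{yx})\varphi(y)\bigr].
\end{equation}
The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:FV}
Assume \eqref{eq:C}.
\begin{enumerate}[(a)]
\item If $\varphi$ is $C^2$ near $\bar B(x,2\e)$, then $|\sL_\e\varphi(x)|\le C\bigl(|\nabla\varphi(x)|+\sup_{\bar B(x,2\e)}|\nabla^2\varphi|\bigr)$.
\item For every $u$, $\;\sE_\e(u)\le-2\langle u,\sL_\e u\rangle+C\|u\|^2$.
\item If $\|u_\e\|^2+\sE_\e(u_\e)$ is bounded, then a subsequence converges in $L^2$ to some $u\in H^1(\bT^d)$. Along it,
\[
\langle\varphi,\sL_\e u_\e\rangle\to\int\nabla u\cdot(b\varphi-\nabla\varphi)\qquad\text{for all smooth }\varphi .
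\]
If moreover $u_\e=0$ on sets $D_\e$ that discretize $D$, then $u\in H^1_0(D^c)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ABP}
Assume \eqref{eq:C}. Let $u_\e$ be uniformly bounded and converge in $L^2$ to a function $u$ that is continuous on an open set $U$. Suppose that $\limsup_{\e\to0}\max_{V\cap\varGamma_\e}|\sL_\e u_\e|<\infty$ for every compact $V\subset U$. Then $u_\e\to u$ locally uniformly on $U$.
\end{lemma}

Finally, let $\sW$ be the space of c\`adl\`ag paths $\omega:[0,T]\to\bT^d$ with $0<T<\infty$. We give it the metric
\[
\varrho(\omega,\omega')=\inf_\psi\Bigl(\sup_t|\psi(t)-t|+\sup_t|\omega'(\psi(t))-\omega(t)|\Bigr),
\]
where $\psi$ runs over the increasing bijections $[0,T]\to[0,T']$. The symbol $\Rightarrow$ refers to this metric. If paths on $[0,\infty)$ converge locally uniformly to a continuous path, then their restrictions to intervals converging to a nondegenerate interval converge in $\sW$, after shifting the intervals to start at $0$.

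\section{Stochastic optimal control with unbounded rates}\label{sec:control}

In this section $L$ is an arbitrary transition rate. We first express the running cost as an entropy, and then read off the solution of \eqref{eq:OC}.

\subsection{The running cost as a relative entropy}

\begin{proposition}\label{prop:girsanov}
Every controlled pair with $\sfQ_0=\mu$ satisfies
\[
\Ent(\sfQ\,|\,\sfR^\mu)=\sfE_\sfQ\int_0^\zeta\!\!\int_\varGamma\phi(v_t(y))\,L^\circ(X_{t^-},\ud y)\,\ud t\in[0,\infty].
\]
Conversely, every $\sfQ\ll\sfR^\mu$ belongs to a controlled pair.
\end{proposition}

\begin{proof}
\emph{Step 1.} Fix $H_n$ with $T_n<\infty$. Let $\alpha$ and $\beta$ be the conditional laws of $(S,Y)=(S_{n+1},Y_{n+1})$ under $\sfQ$ and $\sfR^\mu$. Write
\[
k=L^\circ(Y_n,\cdot),\qquad w_s=v_{T_n+s},\qquad\bar w_s=\int w_s\,\ud k,\qquad q(s)=\alpha(S>s).
\]
By \eqref{eq:hazard}, $q$ is continuous, and $q(s)=\exp(-\int_0^s\bar w)$ as long as $q(s)>0$.

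Take $t$ with $q(t)>0$. Let $\mathcal G_t$ be the $\sigma$-field that records $(S,Y)$ if $S\le t$, and otherwise records only that $S>t$. On $\mathcal G_t$,
\[
\log\frac{\ud\alpha}{\ud\beta}=\one_{\{S\le t\}}\log w_S(Y)-\int_0^{S\wedge t}\bigl(\bar w_s-k(\varGamma)\bigr)\,\ud s .
\]
The second term is bounded. The first has $\alpha$-integrable negative part, because $w\log w\ge-1/e$. Hence the entropy of $\alpha$ relative to $\beta$ on $\mathcal G_t$ equals $\int_0^tq(s)\int\phi(w_s)\,\ud k\,\ud s$.

Let $t$ increase to $t^*=\sup\{t:q(t)>0\}$. If $t^*=\infty$, the $\mathcal G_t$ generate the whole $\sigma$-field. If $t^*<\infty$, they generate it on $\{S<t^*\}$, which has full $\alpha$-measure. In both cases
\[
\Ent(\alpha\,|\,\beta)=\int_0^\infty q(s)\int\phi(w_s)\,\ud k\,\ud s=\sfE_\sfQ\biggl[\int_{T_n}^{T_{n+1}}\!\!\int\phi(v_t)\,\ud k\,\ud t\,\bigg|\,H_n\biggr].
\]

\emph{Step 2.} Take expectations and sum over $n<N$. By the chain rule, the sum is the entropy of $\sfQ$ relative to $\sfR^\mu$ on $\sigma(H_N)$. Letting $N\to\infty$ proves the formula.

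\emph{Step 3.} If $\sfQ\ll\sfR^\mu$, then $\alpha$ has a density $z(H_n;s,y)$ with respect to $\beta$. It is jointly measurable, being the ratio of the densities on $\sigma(H_{n+1})$ and $\sigma(H_n)$. Put $v_{T_n+s}(y)=z(H_n;s,y)e^{-k(\varGamma)s}/q(s)$ where $q(s)>0$, and $v=0$ elsewhere. Then \eqref{eq:hazard} holds.
\end{proof}

\subsection{The closed formula}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
The first assertion is Lemma~\ref{lem:minimal}.

\emph{Step 1: the martingale problem.} Let $h(x)>0$. On $\{T_n<\infty\}$ the Markov property gives $\sfR^x(G\,|\,H_n)=h(Y_n)$. On this event the density of $\sfP^x\coloneqq\sfP^{\delta_x}$ on $\sigma(H_n)$ is therefore $h(Y_n)/h(x)$, and $h(Y_n)>0$ $\sfP^x$-almost surely. If $Y_n\in B$, there is no further jump. Otherwise $Y_n\notin A\cup B$ and $\ell(Y_n)>0$, and Bayes' formula gives
\[
\sfP^x(S_{n+1}\in\ud s,\,Y_{n+1}\in\ud y\,|\,H_n)=e^{-\ell(Y_n)s}L_{AB}(Y_n,\ud y)\,\ud s .
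\]
By \eqref{eq:BVP},
\begin{equation}\label{eq:samerate}
L_{AB}(z,\varGamma)=\ell(z)\qquad\text{whenever }z\notin B\text{ and }h(z)>0 .
\end{equation}
So \eqref{eq:hazard} holds with rate $L_{AB}$. This rate is finite and constant between jumps, so \eqref{eq:hazard} determines each conditional law. Hence $\sfP^\mu$ is the unique solution. Clearly $\sfP^\mu(G)=1$.

\emph{Step 2: the cost.} By Proposition~\ref{prop:girsanov}, $\sJ(\sfQ,v)$ equals $\Ent(\sfQ\,|\,\sfR^\mu)$ if $\sfQ(G)=1$, and is infinite otherwise. The event $G\cap\{h(X_0)=0\}$ is $\sfR^\mu$-null. So if $\mu(h=0)>0$, every cost is infinite and (i) holds.

Now suppose that $h>0$ $\mu$-almost everywhere. We claim that
\begin{equation}\label{eq:pyth}
\sJ(\sfQ,v)=-\int\log h\,\ud\mu+\Ent(\sfQ\,|\,\sfP^\mu).
\end{equation}
We have $\sfQ\ll\sfP^\mu$ exactly when $\sfQ\ll\sfR^\mu$ and $\sfQ(G)=1$. If this fails, both sides are infinite. If it holds, then
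\[
\log\frac{\ud\sfQ}{\ud\sfR^\mu}=-\log h(X_0)+\log\frac{\ud\sfQ}{\ud\sfP^\mu}\qquad\sfQ\text{-almost surely}.
\]
Both terms on the right have integrable negative parts, so integration gives \eqref{eq:pyth}. By Step 1 we may take $\sfQ=\sfP^\mu$. This proves (i) and (ii).

\emph{Step 3: free initial law.} Let $\mu=\sfQ_0$. Both sides of \eqref{eq:free} are infinite unless $\mu\ll hm$. In that case
\[
\int\log\frac{\ud\mu}{\ud m}\,\ud\mu-\int\log h\,\ud\mu=-\log\kappa+\Ent(\mu\,|\,hm/\kappa),
\]
where the first integral is at least $-\log m(\varGamma)$. Combine this with \eqref{eq:pyth} and the chain rule.
\end{proof}

\begin{remark}
Theorem~\ref{thm:A} contains \cite[Theorem~1.2]{GLT}. Under the hypotheses made there, $h$ is the unique solution of \eqref{eq:BVP} and $\one_G=h(X_\tau)$. By \eqref{eq:samerate} the optimal total rate is bounded, so the compensated sums are true martingales. The entropy computation in Step 2 uses only $\sfR^x(G)=h(x)$, so it applies equally to paths that are continued after $\tau$. A reference initial law $\sfR_0$ adds the term $\Ent(\mu\,|\,\sfR_0)$, by the chain rule.
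\end{remark}

For a jump process, call $[g,g']$ \emph{reactive} if the process jumps from $A$ to $A^c$ at time $g$ and its next visit to $A\cup B$, at time $g'\ge g$, is to $B$.

\begin{lemma}\label{lem:palm}
Let the unstopped process be nonexplosive with invariant law $\pi$. Suppose that the exit flux \eqref{eq:flux} is finite and that $\kappa>0$. Then $\kappa$ and $\sfP^*$ from Theorem~\ref{thm:A}(iii) satisfy \eqref{eq:palm} for all measurable $F\ge0$.
\end{lemma}

\begin{proof}
By the Markov property at the jump times, the right side of \eqref{eq:palm} is the expected sum of $\sfR^{X_t}(F\one_G)$ over the jumps from $A$ to $A^c$ at times $t\in(1,2]$. By compensation and stationarity, this equals $\int\sfR^y(F\one_G)\,m(\ud y)=\kappa\,\sfP^*(F)$.
\end{proof}

\section{Application to Voronoi chains: the diffusion limit}\label{sec:limit}

We assume \eqref{eq:C} throughout this section. We first treat the uncontrolled chains and their hitting times, then the optimal paths of Theorem~\ref{thm:B}, and finally the paths that start at one boundary point.

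\subsection{The reference process and its hitting times}

Fix $\lambda=1+\|b\|_\infty^2$. The bilinear form of $\lambda-\sL$ is coercive on $H^1(\bT^d)$. Weak solutions of $\lambda u-\sL u=\psi$ are therefore unique in $H^1(\bT^d)$, and in $H^1_0(U)$ for every open set $U$.

\begin{lemma}\label{lem:IP}
If the initial laws converge weakly, then $X^\e$ converges in law to $X$ in the Skorokhod space $D([0,\infty);\bT^d)$.
\end{lemma}

\begin{proof}
Let $\psi$ be smooth and $u_\e=(\lambda-\sL_\e)^{-1}\psi$. Then $|u_\e|\le\|\psi\|_\infty/\lambda$ and $|\sL_\e u_\e|\le2\|\psi\|_\infty$. By Lemma~\ref{lem:FV}(b),(c) and uniqueness, $u_\e$ converges in $L^2$ to the smooth function $u=(\lambda-\sL)^{-1}\psi$. By Lemma~\ref{lem:ABP} the convergence is uniform. Hence $\sL_\e u_\e=\lambda u_\e-\psi$ converges uniformly to $\sL u$. These functions $u$ form a core for the Feller generator $\sL$. Such convergence of generators on a core implies convergence of the semigroups, and then of the processes \cite[Theorems~1.6.1 and~4.2.11]{EK}.
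\end{proof}

The diffusion has a transition density at time $1$ that is bounded below. So the hitting time of a nonpolar compact set has exponential tails, uniformly in the starting point. This hitting time need not be an almost surely continuous function of the path, and Lemma~\ref{lem:IP} alone does not show that it converges.

\begin{proposition}\label{prop:hit}
Let $D_\e$ discretize a nonpolar compact set $D\ne\bT^d$. Suppose either that $X^\e_0=x_\e\to x=X_0\notin D$, or that all the processes are stationary. Then they can be coupled so that $X^\e\to X$ locally uniformly, almost surely. In any such coupling, $\tau_{D_\e}\to\tau_D$ in probability.
\end{proposition}

\begin{proof}
\emph{Step 1: Laplace transforms.} Put $w_\e(x)=1-\bE^x_\e e^{-\lambda\tau_{D_\e}}$ and $w(x)=1-\bE^xe^{-\lambda\tau_D}$. Exhaust $D^c$ by smooth open sets $U_j\Subset U_{j+1}$. The analogue of $w$ for the exit time from $U_j$ solves $\lambda u-\sL u=\lambda$ in $U_j$ with zero boundary values. These solutions are bounded in $H^1$ by coercivity, and they increase to $w$ by continuity of the paths. Thus $w$ is the weak solution in $H_0^1(D^c)$. By interior estimates it is continuous on $D^c$.

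The function $w_\e$ vanishes on $D_\e$ and satisfies $\lambda w_\e-\sL_\e w_\e=\lambda$ elsewhere. Hence $-\langle w_\e,\sL_\e w_\e\rangle\le\lambda$. By Lemma~\ref{lem:FV}(b),(c), the sequence $w_\e$ is relatively compact in $L^2$, and every limit is a weak solution in $H^1_0(D^c)$. So $w_\e\to w$ in $L^2$. By Lemma~\ref{lem:ABP} the convergence is locally uniform on $D^c$.

\emph{Step 2: invariant laws.} By Lemma~\ref{lem:IP}, every weak limit of $\pi_\e$ is invariant for $X$. Hence $\pi_\e\to\pi$. The density $p_\e(x)=\pi_\e(x)/|K_x|$ satisfies $\langle p_\e,\sL_\e p_\e\rangle=0$. By Lemma~\ref{lem:FV}(b),(c), the unit vectors $p_\e/\|p_\e\|$ are relatively compact in $L^2$. Their $L^1$ norms $1/\|p_\e\|$ are therefore bounded below. So $p_\e$ is bounded in $L^2$ and converges weakly in $L^2$ to the density of $\pi$. It follows that $\int w_\e\,\ud\pi_\e\to\int w\,\ud\pi$.

\emph{Step 3: coupling.} The coupling exists by Lemma~\ref{lem:IP}, Skorokhod's representation and the continuity of $X$. Put $Z_\e=e^{-\lambda\tau_{D_\e}}$ and $Z=e^{-\lambda\tau_D}$. Since $D$ is closed and $D_\e$ lies within $r_\e$ of $D$, we have $\limsup Z_\e\le Z$ almost surely. Steps 1 and 2 give $\bE Z_\e\to\bE Z$. Hence
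\[
\bE|Z_\e-Z|=2\,\bE(Z_\e-Z)^+-\bE(Z_\e-Z)\to0 .\qedhere
\]
\end{proof}

\subsection{Convergence of values, controls and transition paths}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
\emph{Step 1: starting points off $A\cup B$.} Let $x_\e\to x\notin A\cup B$. In the coupling of Proposition~\ref{prop:hit}, $(\tau_{A_\e},\tau_{B_\e})\to(\tau_A,\tau_B)$ in probability. The limits are positive, finite and distinct. So the indicator of $\{\tau_{B_\e}<\tau_{A_\e}\}$ and the stopped path in $\sW$ both converge in probability. This gives $h_\e(x_\e)\to h(x)$, and $\sfP_\e^{x_\e}\Rightarrow\sfP^x$ if $x\in O$.

The function $h$ is a smooth solution of $\sL h=0$ off $A\cup B$. As the sequence $x_\e$ was arbitrary, $h_\e\to h$ locally uniformly there. The two statements about $\mu_\e$ follow from Theorem~\ref{thm:A}, on coupling the initial points so that they converge almost surely.

\emph{Step 2: the controls.} Take $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ on $V$. Let $u=h_\e-h$, and let $\eta_\e\to0$ be the maximum of $|u|$ over the sites in a fixed compact neighbourhood of $\operatorname{supp}\chi$ in $O$. Then
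\[
I\coloneqq\sum_x|K_x|\chi(x)^2\sum_yL_\e(x,y)(u(y)-u(x))^2=\langle\chi^2,\sL_\e(u^2)\rangle-2\langle\chi^2u,\sL_\e u\rangle .
\]
On $\operatorname{supp}\chi$ we have $|\sL_\e u|=|\sL_\e h|\le C$ by Lemma~\ref{lem:FV}(a), so the last term is $O(\eta_\e)$. For $\varphi=\chi^2$, the bracket in \eqref{eq:parts} is at most $C|x-y|(\chi(x)+\chi(y))$ in absolute value. Cauchy--Schwarz and \eqref{eq:V} then bound the other term by $C\eta_\e\sqrt I$. Hence $I\to0$. Uniformly for $x\in V$,
\[
h_\e(x)\bigl(v_\e(x,y)-1-\nabla\log h(x)\cdot(y-x)\bigr)=u(y)-u(x)+o(1)|x-y| .
\]
Since $h_\e$ is bounded below on $V$ and $\sum_yL_\e(x,y)|x-y|^2\le3d$, we obtain \eqref{eq:controls}.

\emph{Step 3: sets of visiting times.} Now let all processes be stationary and coupled as in Proposition~\ref{prop:hit}. For $D\in\{A,B\}$, let $\mathcal Z_D=\{t:X_t\in D\}$ and let $\mathcal Z_D^\e$ be the closure of $\{t:X^\e_t\in D_\e\}$. By stationarity, Proposition~\ref{prop:hit} applies to the first visit after any fixed time $s$.

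It suffices to prove (ii) along a further subsequence of any given subsequence. We may therefore assume that, almost surely, these first visits converge for all rational $s\ge0$ and both sets. Then:
\begin{enumerate}[(a)]
\item every limit of points of $\mathcal Z^\e_D$ lies in $\mathcal Z_D$;
\item every $t>0$ in $\mathcal Z_D$ satisfies $\dist(t,\mathcal Z^\e_D)\to0$.
\end{enumerate}
Property (a) follows from locally uniform convergence. For (b), take a rational $s<t$ close to $t$, and note that the first visit of $X$ to $D$ after $s$ lies in $[s,t]$.

\emph{Step 4: reactive intervals.} The reactive intervals of $X$ are the closures of those gaps of $\mathcal Z_A\cup\mathcal Z_B$ whose left end is in $\mathcal Z_A$ and whose right end is in $\mathcal Z_B$. The same holds for $X^\e$ when $\e$ is small, because there are then no jumps between $A_\e$ and $B_\e$. The closed sets $\mathcal Z_A$ and $\mathcal Z_B$ are disjoint, so $X$ has only finitely many reactive intervals starting in a bounded set. By stationarity and Fubini's theorem, almost surely none starts at $1$ or $2$.

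Let $[g,g']$ be reactive for $X$, with $1<g<2$. By (a) and (b), for small $\e$ its midpoint lies in a gap of $\mathcal Z_A^\e\cup\mathcal Z_B^\e$, and the ends of this gap tend to $g$ and $g'$. By (a), its left end is eventually not in $\mathcal Z^\e_B$ and its right end is eventually not in $\mathcal Z^\e_A$. So it is reactive.

Conversely, let $[g_\e,g'_\e]$ be reactive for $X^\e$, with $1<g_\e\le2$. The times $g'_\e$ are bounded, since they do not exceed the first visit to $B_\e$ after time $3$. Let $[g,g']$ be a subsequential limit. By (a), $g\in\mathcal Z_A$ and $g'\in\mathcal Z_B$, so $g<g'$. By (b), $(g,g')$ misses $\mathcal Z_A\cup\mathcal Z_B$. Thus $[g,g']$ is reactive, and along the subsequence $[g_\e,g_\e']$ is eventually the interval found in the previous paragraph.

For small $\e$, the reactive intervals of $X^\e$ and $X$ starting in $(1,2]$ are therefore in bijection, and their ends converge. So for every bounded continuous $F$ on $\sW$, the sum in \eqref{eq:palm} for $X^\e$ converges almost surely to the sum for $X$.

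\emph{Step 5: expectations.} Let $\varphi\ge0$ be smooth, equal to $0$ near $A$ and to $1$ near $B$. By Dynkin's formula and Lemma~\ref{lem:FV}(a), $\bP^y_\e(\tau_{B_\e}\le t)\le Ct$ for $y\in A_\e$. Fix $t_0>0$ with $Ct_0\le1/2$. By the strong Markov property, an interval $(s,s+t_0]$ contains at least $j$ reactive intervals with probability at most $2^{-j}$. At most one more can start in it. The number of terms in \eqref{eq:palm} is thus bounded in $L^2$, uniformly in $\e$.

By uniform integrability and Lemma~\ref{lem:palm}, $\kappa_\e\sfP^*_\e(F)\to\kappa\,\sfP^*(F)$, and $\kappa<\infty$. The diffusion visits both $A$ and $B$ at arbitrarily late times, so $\kappa>0$ by stationarity. Taking $F=1$ and dividing proves (ii).
\end{proof}

\subsection{Optimal paths from a boundary point}

Lemma~\ref{lem:IP} requires nothing of the sites except a small mesh. It can therefore be applied at every scale above the mesh.

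\begin{lemma}\label{lem:tube}
There are $M\ge4$ and $\eta_0,c_0\in(0,1)$ such that, for $M\e\le r\le\eta_0$, every site $y$ and every unit vector $e$,
\[
\bP_\e^y\Bigl(\sup_{t\le r^2}\bigl|X^\e_t-y-4te/r\bigr|<r/4\Bigr)\ge c_0 .
\]
The same bound holds for the diffusion, for all $y$ and all $0<r\le\eta_0$.
\end{lemma}

\begin{proof}
If the first claim fails, there is a sequence along which $r\to0$, $\e/r\to0$, $e$ converges and the probability tends to $0$. Take the sites in the half-open cube of side $100r$ centred at $y$. Rescale this cube to the unit cube centred at $0$, and extend the sites periodically. The result is a set of sites in $\bT^d$ with mesh $O(\e/r)$.

Eventually, the sites in $B(0,1/4)$ have the rescaled original cells and neighbours. Keep $\theta_{xz}$ for these sites $x$, and set it to zero for all other sites. In the new units $|\theta_{xz}|\le100C_0r|x-z|$, so \eqref{eq:C} holds with $b=0$. Until it leaves $B(0,1/4)$, the new chain is the original one with space divided by $100r$ and time by $(100r)^2$. By Lemma~\ref{lem:IP} it converges to Brownian motion with generator $\Delta$.

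The rescaled tubes lie in $B(0,1/4)$ and converge to a fixed tube of positive width. Brownian motion stays in the tube of half that width with positive probability, which is a contradiction. The same scaling proves the claim for the diffusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Let $\delta$ be the signed distance to $\partial A$, positive outside $A$. Decrease $\eta_0$ so that $\{|\delta|\le10\eta_0\}$ lies in a tubular neighbourhood of $\partial A$ that misses $B$. By (D2), $A_\e$ contains the sites with $\delta<-r_\e$ and no site with $\delta>r_\e$. Put
\[
\sigma_r=\inf\{t:\delta(X_t)\ge r\},\qquad N(t)=t+\sup_{s\le t}|X_s-X_0| .
\]
We call $N(t)$ the size of the path on $[0,t]$. Sizes are subadditive under concatenation.

\emph{Step 1: a lower bound for the committor.} Let $Mr_\e\le\delta(y)\le\eta_0$. Apply Lemma~\ref{lem:tube} with $r=\delta(y)$ and $e=\nabla\delta(y)$. With probability at least $c_0$, the chain avoids $A_\e$ and arrives at a site with $4r<\delta<6r$. After at most $1+\log_4(\eta_0/\delta(y))$ such moves it is in $\{\eta_0\le\delta\le6\eta_0\}$. On this compact subset of $O$, the functions $h_\e$ are bounded below for small $\e$, by Theorem~\ref{thm:B}(i). Hence there are $c_1,\beta>0$ with
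\begin{equation}\label{eq:lower}
h_\e(y)\ge c_1\delta(y)^\beta\qquad\text{if }Mr_\e\le\delta(y)\le6\eta_0 .
\end{equation}
In particular, the hypothesis of \eqref{eq:threshold} holds if $\dist(x_\e,A)\ge Mr_\e$.

\emph{Step 2: crossing one layer.} Let $Mr_\e\le r\le\eta_0$. Divide the uncontrolled path into rounds. A round ends when time $r^2$ has passed or the chain has moved a distance $5r$, whichever comes first. Each round has size at most $r^2+5r+2\e\le7r$.

Consider a round that starts at a site $z\notin A_\e$ with $\delta(z)<2r$. By Lemma~\ref{lem:tube} with $e=-\nabla\delta(z)$, it visits $A_\e$ with probability at least $c_0$. If $\sigma_{2r}<\tau_{A_\e}$ and $N(\sigma_{2r})>7nr$, then the first $n$ rounds all start at such sites and avoid $A_\e$. This has probability at most $(1-c_0)^n$. Reaching $B_\e$ before $A_\e$ forces $\sigma_{2r}<\tau_{A_\e}$. So for every site $y$ with $h_\e(y)>0$,
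\begin{equation}\label{eq:layer}
\sfP^y_\e\bigl(N(\sigma_{2r})>7nr\bigr)\le\frac{(1-c_0)^n}{h_\e(y)} .
\end{equation}

\emph{Step 3: leaving the boundary.} Assume the hypothesis of \eqref{eq:threshold} and fix $0<\eta\le\eta_0$. Let $\rho_j=2^{-j}\eta$, and let $J$ be the largest index with $\rho_J\ge Mr_\e$. Cut the path on $[0,\sigma_\eta]$ at the times $\sigma_{\rho_j}$, $1\le j<J$.

For the first piece, use \eqref{eq:layer} with $r=\rho_J$ and $n=\lceil\sqrt\eta/\rho_J\rceil$. Its size is at most $14\sqrt\eta$, except with probability at most
\[
(1-c_0)^{\sqrt\eta/(2Mr_\e)}\big/h_\e(x_\e).
\]
This tends to $0$ by hypothesis.

For the piece from $\sigma_{\rho_j}$ to $\sigma_{2\rho_j}$, use the strong Markov property, \eqref{eq:lower}, and \eqref{eq:layer} with $r=\rho_j$ and $n=\lceil\rho_j^{-1/2}\rceil$. Its size is at most $14\sqrt{\rho_j}$, except with probability at most $c_1^{-1}\rho_j^{-\beta}(1-c_0)^{1/\sqrt{\rho_j}}\le C\rho_j$. Summing over $j$ gives, with $C$ independent of $\eta$,
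\begin{equation}\label{eq:entrance}
\limsup_{\e\to0}\sfP_\e^{x_\e}\bigl(N(\sigma_\eta)>C\sqrt\eta\bigr)\le C\eta .
\end{equation}
For the diffusion, Steps 1 and 2 hold at all scales in $(0,\eta_0]$. We can then begin at a level $\rho_j\le\delta(y)$, and no special first piece is needed. Thus
\begin{equation}\label{eq:entrance2}
\sfP^y\bigl(N(\sigma_\eta)>C\sqrt\eta\bigr)\le C\eta\qquad\text{for }0<\delta(y)\le\eta .
\end{equation}

\emph{Step 4: existence of $\sfP^x$.} Let $F$ be $1$-Lipschitz on $\sW$ with $|F|\le1$, and write $\Phi(z)=\sfP^z(F)$. Deleting the part of a path before $\sigma_\eta$ moves it by at most $2N(\sigma_\eta)$ in the metric $\varrho$. Indeed, one can map $[0,\sigma_\eta+s]$ onto $[0,s]$, shift the remaining times, and let $s\downarrow0$. By \eqref{eq:entrance2} and the strong Markov property,
\[
\Bigl|\Phi(y)-\frac{u(y)}{h(y)}\Bigr|\le C\sqrt\eta,\qquad u(y)\coloneqq\bE^y\bigl[(h\Phi)(X_{\sigma_\eta});\,\sigma_\eta<\tau_A\bigr],
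\]
for $0<\delta(y)<\eta$. In this collar $\sL u=\sL h=0$ and $|u|\le h$, and $h$ tends to $0$ at $\partial A$. Since $\partial A$ is smooth, both functions are $C^1$ up to $\partial A$. By Hopf's lemma, the normal derivative of $h$ does not vanish there \cite[Chapters~3 and~6]{GT}. So $u/h$ has a limit at $x$. As $\eta$ is arbitrary, $\Phi(y)$ converges as $y\to x$.

It remains to check tightness. For $\delta(z)=\eta$, the law $\sfP^z$ is dominated by a constant, depending only on $\eta$, times the unconditioned law. For these $z$, the stopped paths and their durations are therefore tight in $C([0,\infty);\bT^d)\times(0,\infty)$. By \eqref{eq:entrance2} and the modulus of continuity criterion, the same holds for $\sfP^y$ along any sequence $y\to x$. Hence $\sfP^y$ converges weakly to a law $\sfP^x$.

\emph{Step 5: convergence.} Let $V_\eta=\{z:\eta\le\delta(z)\le2\eta,\ |z-x|\le2C\sqrt\eta\}$, with $C$ from \eqref{eq:entrance}. This is a compact subset of $O$. Under $\sfP^{x_\e}_\e$, the site $X_{\sigma_\eta}$ lies in $V_\eta$ with probability at least $1-C\eta-o(1)$. Delete the part before $\sigma_\eta$ as in Step 4, and apply Theorem~\ref{thm:B}(i) along convergent sequences of sites in $V_\eta$. This gives
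\[
\limsup_{\e\to0}\bigl|\sfP_\e^{x_\e}(F)-\sfP^x(F)\bigr|\le C'\sqrt\eta+\sup_{z\in V_\eta}\bigl|\sfP^z(F)-\sfP^x(F)\bigr| .
\]
By Step 4 the right side tends to $0$ with $\eta$. This proves \eqref{eq:threshold}.

\emph{Step 6: sharpness.} On $\bT^2$ take $b=0$, $\theta=0$, the square lattice of spacing $\e=1/n$ with $n$ divisible by $4$, and
\[
A=\{-1/4\le z_2\le0\},\qquad B=\{1/4\le z_2\le1/2\},\qquad B_\e=B\cap\varGamma_\e .
\]
Fix $0<l<1/4$ and put $k=\lfloor ln\rfloor$. Obtain $A_\e$ from $A\cap\varGamma_\e$ by removing the corridor $\{(j/n,-1/n):0\le j\le k\}$ and its only opening $(k/n,0)$. Then (D2) holds with $r_\e=2/n$. Let $x_\e=(0,-1/n)$, which tends to $x=0$.

With probability $4^{-k-2}$ the walk goes straight through the corridor to height $1/n$. From there it reaches $B$ before height $0$ with probability $4/n$. Hence
\[
\limsup_{\e\to0}\,r_\e\bigl(-\log h_\e(x_\e)\bigr)\le2l\log4,
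\]
which is smaller than any given $c>0$ if $l$ is small.

For large $n$, every path under $\sfP_\e^{x_\e}$ reaches distance $l/2$ from $x$ before leaving $A$. The closure of this set of paths is contained in the open set
\[
\Bigl\{\omega\in\sW:\ |\omega_t-x|>l/4\ \text{ and }\ \sup_{s\le t}\delta(\omega_s)<\eta\ \text{ for some }t\Bigr\}.
\]
By \eqref{eq:entrance2} and Step 4, this open set has $\sfP^x$-probability at most $C\eta<1$ for small $\eta$. By the portmanteau theorem, $\sfP_\e^{x_\e}$ does not converge to $\sfP^x$.
\end{proof}

\section{Conclusion and further discussion}\label{sec:concl}

The closed formula for the optimal control holds for every jump process with finite rates, provided that the committor is taken to be the minimal solution of its equation. For Voronoi chains on the torus, the controlled chain is a consistent sampler of the transition paths of the diffusion, including their starting points and durations. The equilibrium ensemble converges with no regularity of $A$ or $B$. A single starting site near a smooth boundary is more sensitive. The corridor example shows that a defect of width comparable to the mesh can change the limit, and Theorem~\ref{thm:C} shows that such a failure requires a cost of at least order $1/r_\e$ along a subsequence.

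The limit theorems are restricted to the flat torus and to constant isotropic noise, and they give no rates of convergence. On the curved manifolds considered in \cite{GLLL}, the first identity in \eqref{eq:V} acquires a curvature error, which need not be small compared with the volume of a thin cell. We do not know whether the results hold there without shape regularity.

\appendix

\section{Estimates for Voronoi chains: proofs of Lemmas~\ref{lem:FV} and~\ref{lem:ABP}}\label{app}

When convenient, we lift sites and functions periodically to $\bR^d$.

\begin{proof}[Proof of Lemma~\ref{lem:FV}]
(a) Expand $\varphi(y)-\varphi(x)$ to second order. By the first identity in \eqref{eq:V}, the linear part contributes $|K_x|^{-1}\nabla\varphi(x)\cdot\sum_ys_{xy}\theta_{xy}n_{xy}$. This term and the remainder are bounded as claimed, by \eqref{eq:C} and the second identity in \eqref{eq:V}.

(b) We have
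\[
\sE_\e(u)+\langle u,\sL_\e u\rangle=\sum_x\sum_ya_{xy}\theta_{xy}\,u(x)(u(y)-u(x)).
\]
By \eqref{eq:C}, \eqref{eq:V} and Cauchy--Schwarz, the right side is at most $C\|u\|\,\sE_\e(u)^{1/2}$. Young's inequality gives (b).

(c) We first recall the translation estimate of \cite{EGH}. Let $z=|z|e$ with $|e|=1$. For almost every $\xi$, the segment $[\xi,\xi+z]$ passes through cells $K_{x_0},\dots,K_{x_k}$, crossing facets transversally. The numbers $(x_i-x_{i-1})\cdot e$ are positive, and their sum is at most $|z|+2\e$. Hence
\[
|u(\xi+z)-u(\xi)|^2\le(|z|+2\e)\sum_i\frac{(u(x_i)-u(x_{i-1}))^2}{(x_i-x_{i-1})\cdot e}.
\]
The set of $\xi$ whose segment crosses the facet between $x$ and $y$ has measure $s_{xy}|n_{xy}\cdot z|$. Integrating over one period gives
\[
\|u(\cdot+z)-u\|^2\le|z|\,(|z|+2\e)\,\sE_\e(u).
\]
Let $\tilde u_\e$ be the convolution of $u_\e$ with a standard mollifier supported in $B(0,\e)$. The last estimate gives $\|\tilde u_\e-u_\e\|\le C\e$ and $\|\nabla\tilde u_\e\|\le C$. Rellich's theorem yields the subsequence and its limit $u\in H^1$.

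Suppose that $u_\e=0$ on $D_\e$. Under (D1), $u_\e$ vanishes within distance $2\e$ of $D$. Then $\tilde u_\e\in C_c^\infty(D^c)$, and its weak $H^1$ limit $u$ lies in $H^1_0(D^c)$. Under (D2), $u=0$ almost everywhere on $D$. This gives $u\in H^1_0(D^c)$ because $\partial D$ is smooth.

Finally, put $W=b\varphi-\nabla\varphi$. By \eqref{eq:C}, the bracket in \eqref{eq:parts} equals $|x-y|\,(W(x)\cdot n_{xy}+o(1))$ uniformly. We may replace $W(x)$ by its average over the facet, at the price of an error $O(\e)$. The divergence theorem on each cell then gives
\[
\langle\varphi,\sL_\e u_\e\rangle=-\int u_\e\operatorname{div}W+o(1)\sum_{\{x,y\}}s_{xy}|u_\e(y)-u_\e(x)| .
\]
By \eqref{eq:V}, the last sum is at most $(d\,\sE_\e(u_\e))^{1/2}$. So the limit is $-\int u\operatorname{div}W=\int\nabla u\cdot W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ABP}]
We use Minkowski's first inequality \cite[Theorem~7.2.1]{Sch} in the following form. If a convex polytope $K\subset\bR^d$ has facet areas $s_i$ and outer normals $n_i$, and $P$ is a nonempty compact convex set, then
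\begin{equation}\label{eq:mink}
d\,|K|^{1-1/d}|P|^{1/d}\le\sum_is_i\max_{\xi\in P}\xi\cdot n_i .
\end{equation}

Let $x_\e\to z\in U$ be sites. It suffices to show that $\liminf u_\e(x_\e)\ge u(z)$, since the same argument applies to $-u_\e$. Fix $0<R<1/4$ with $\bar B(z,2R)\subset U$. Choose $\Lambda$ so that $\Lambda t^2-t>2\sup_\e\|u_\e\|_\infty$ for all $t\ge R$. On the lifted sites put
\[
\Psi(x)=u_\e(x)+\Lambda|x-x_\e|^2 .
\]
Let $P_x$ be the set of $\xi$ with $|\xi|\le1$ for which $x$ minimizes $\Psi_\xi(y)\coloneqq\Psi(y)-\xi\cdot(y-x_\e)$ over all lifted sites. The sets $P_x$ are compact and convex, and they cover the unit ball. Call $x$ a \emph{contact site} if $P_x\ne\emptyset$. Comparing a contact site with $x_\e$ shows that
\begin{equation}\label{eq:contact}
|x-x_\e|<R,\qquad u_\e(x)\le u_\e(x_\e)+R .
\end{equation}

Let $x$ be a contact site. Every $\xi\in P_x$ satisfies $\xi\cdot n_{xy}\le(\Psi(y)-\Psi(x))/|x-y|$ for all neighbours $y$. Fix one such $\xi$. Then
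\begin{align*}
d\,|K_x|^{1-1/d}|P_x|^{1/d}&\le\sum_ya_{xy}\bigl(\Psi(y)-\Psi(x)\bigr)=\sum_ya_{xy}\bigl(\Psi_\xi(y)-\Psi_\xi(x)\bigr)\\
&\le2|K_x|\,\sL_\e\Psi_\xi(x)\le C_R|K_x| .
\end{align*}
The first step is \eqref{eq:mink}, and the second is \eqref{eq:V}. The third holds because each increment of $\Psi_\xi$ is nonnegative and $1+\theta_{xy}\ge1/2$. The last follows, for small $\e$, from the bound on $\sL_\e u_\e$ and Lemma~\ref{lem:FV}(a).

Thus $|P_x|\le C_R'|K_x|$. Summing over the contact sites, we see that the union $\Sigma_\e$ of their cells has volume at least some $c_R>0$. For small $\e$ it lies in $B(z,2R)$. Averaging \eqref{eq:contact} over $\Sigma_\e$ gives
\[
u_\e(x_\e)+R\ge\frac1{|\Sigma_\e|}\int_{\Sigma_\e}u_\e\ge\min_{\bar B(z,2R)}u-c_R^{-1/2}\|u_\e-u\| .
\]
Let $\e\to0$ and then $R\to0$.
\end{proof}

\end{document}
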